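# A Short Proof of Exponential Stability for Partial Primal-Dual Gradient Dynamics with Nonsmooth Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2020) state that the partial primal-dual gradient dynamics (P-PDGD) for $\min_{x\in X,\,y\in\Omega} f(x)+h(y)$, s.t. $Ax+By=C$, converge exponentially at an explicit rate. Here $f$ and $h$ are strongly convex and only $f$ need be smooth. We obtain the same rate by evaluating the optimality inequality for $x$ at one point and completing a square, without using the dual function. The statement needs a correction, because as printed it is false: the error can decay like $1/t$. Our proof gives the original estimate unchanged when $X=\mathbb R^n$, and the original rate from every initial point when the optimal $x$ is interior to $X$. No weaker condition on its position in $X$ alone suffices.

## 1. Introduction

Primal-dual gradient dynamics go back to Kose (1956) and Arrow et al. (1958). In the partial version (P-PDGD), used by Li et al. (2016) for frequency control, one primal block minimizes the Lagrangian exactly while the remaining variables follow gradients.

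Asymptotic stability of projected primal-dual dynamics was studied by Feijer and Paganini (2010), Cherukuri et al. (2016) and Goebel (2017). Exponential stability of smooth and augmented dynamics was established by Qu and Li (2019) and, semi-globally, by Tang et al. (2019). For P-PDGD with a nonsmooth objective and set constraints, it is the main result of Wang et al. (2020, Theorem 5). We refer throughout to the March 2020 arXiv version of that paper.

The existing argument passes through the dual function $\varphi(\lambda)=\min_{x\in X}\{f(x)+\lambda^{\mathrm T}Ax\}$. Wang et al. differentiate $\varphi$ twice, conclude that it is strongly concave, and apply a Lyapunov estimate. Both steps have been revisited. For $X=\mathbb R^n$, Guigues (2020, Proposition 3.1) derives strong concavity from conjugate duality or from the Baillon–Haddad theorem. You et al. (2024, Theorem 14) give the Lyapunov estimate for smooth, strongly convex-concave saddle functions on polyhedra. However, Wang et al. take $X$ compact. Then $\varphi$ is globally Lipschitz and cannot be strongly concave, and Section 5 shows that the theorem itself fails.

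This paper proves the corrected theorem directly. We evaluate the optimality inequality for $x$ at a point shifted from $x^*$ in the direction $-A^{\mathrm T}(\lambda-\lambda^*)$. This one substitution yields the sharp constant, and shortening the shift takes care of the set $X$. It removes the differentiation of $\varphi$, the strong concavity lemma, and any need to identify where the constraint is inactive. The convergence proof uses only the three elementary facts (1)–(3) below.

Several ingredients are borrowed. The Lyapunov function and the estimate for $y$ are those of Wang et al. The averaged Hessian appears in Qu and Li (2019). The completed square is a form of the standard three-point inequality for smooth convex functions (see Valkonen, 2017, Lemma B.1). Centorrino et al. (2024) obtained a saturated inequality of the form (13), by contraction theory, for locally Lipschitz vector fields.

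*Notations.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\preceq$ is the semidefinite order. $P_S$ is the projection onto a closed convex set $S$.

## 2. Preliminaries

### 2.1. Convex analysis

Let $X$ and $\Omega$ be closed convex sets. If $x$ minimizes a differentiable function $F$ over $X$, then differentiating along segments gives
$$\langle\nabla F(x),\,x-x'\rangle\le0\qquad\forall x'\in X. \tag{1}$$

For $y\in\Omega$, the tangent cone $\mathcal T_\Omega(y)$ is the closed convex cone generated by $\Omega-y$. Its polar is the normal cone $\mathcal N_\Omega(y)$. For every vector $w$,
$$\langle y-y',\,P_{\mathcal T_\Omega(y)}(w)\rangle\le\langle y-y',\,w\rangle\qquad\forall y'\in\Omega. \tag{2}$$
Indeed, the projection $q$ minimizes $\frac12\|\cdot-w\|^2$ over the cone, and $q+(y'-y)$ lies in the cone, so (1) applies.

If $f$ is twice differentiable and $\alpha I\preceq\nabla^2f\preceq\alpha_mI$ on $X$, then for $x,x'\in X$,
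$$\nabla f(x)-\nabla f(x')=H(x-x'),\qquad \alpha I\preceq H\preceq\alpha_mI, \tag{3}$$
where $H=\int_0^1\nabla^2f(x'+s(x-x'))\,ds$ is symmetric.

### 2.2. Differential inclusion

The following classical result serves only to show that trajectories exist.

**Lemma 1** (Brezis, 1973, Lemma 2.4 and Theorem 3.1). *Let $\mathcal M$ be the sum of the subdifferential of a closed proper convex function on $\mathbb R^d$ and a monotone Lipschitz map $\mathbb R^d\to\mathbb R^d$. From each point of $\operatorname{dom}\mathcal M$ starts a Lipschitz curve $z:[0,\infty)\to\operatorname{dom}\mathcal M$ such that, for almost every $t$, $-\dot z(t)$ is the element of least norm of $\mathcal M(z(t))$.*

## 3. Problem Formulation and Algorithm

### 3.1. Optimization problem

Consider
$$\min_{x\in X,\ y\in\Omega}\ f(x)+h(y)\qquad\text{s.t.}\quad Ax+By=C, \tag{4}$$
where $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$ and $C\in\mathbb R^p$. The sets $X\subset\mathbb R^n$ and $\Omega\subset\mathbb R^m$ are closed and convex, and need not be bounded.

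**Assumption 1** (Slater). Some feasible point lies in the relative interior of $X\times\Omega$.

**Assumption 2.** $f$ is twice differentiable, with $\alpha I\preceq\nabla^2f\preceq\alpha_mI$ on $X$ and $\alpha>0$.

**Assumption 3.** $h$ is locally Lipschitz, and for some $\beta>0$ its Clarke gradient satisfies $\langle y-y',\eta-\eta'\rangle\ge\beta\|y-y'\|^2$ whenever $y,y'\in\Omega$, $\eta\in\partial h(y)$ and $\eta'\in\partial h(y')$.

**Assumption 4.** $AA^{\mathrm T}\succeq\kappa_1I$ with $\kappa_1>0$.

**Assumption 5.** The minimizer $(x^*,y^*)$ of (4) has $x^*\in\operatorname{int}X$. We write $r\in(0,\infty]$ for the distance from $x^*$ to $\mathbb R^n\setminus X$.

**Remark 1.** Assumptions 1–4 and the constant $\alpha_m$ are those used in the proof of Wang et al. Assumption 5 is the correction. It holds automatically, with $r=\infty$, when $X=\mathbb R^n$, as in their voltage control application.

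### 3.2. Algorithm

The P-PDGD is
$$x=x(\lambda):=\arg\min_{x'\in X}\{f(x')+\lambda^{\mathrm T}Ax'\}, \tag{5a}$$
$$\dot y=P_{\mathcal T_\Omega(y)}(-\eta-B^{\mathrm T}\lambda)\quad\text{for some }\eta\in\partial h(y), \tag{5b}$$
$$\dot\lambda=Ax+By-C. \tag{5c}$$
A *solution* is a locally absolutely continuous curve $(y,\lambda):[0,\infty)\to\Omega\times\mathbb R^p$ which, with $x=x(\lambda)$, satisfies (5b) and (5c) almost everywhere. An *equilibrium* is a constant solution.

## 4. Optimality and Exponential Convergence

Section 4.1 records the standard facts that solutions and equilibria exist and that equilibria are optimal. The estimate in Section 4.2 can be read independently.

### 4.1. Optimality

**Lemma 2.** *Suppose Assumptions 1–3 hold.*

1. *A solution of (5) starts from every point of $\Omega\times\mathbb R^p$.*
2. *Equilibria exist. They are the triples $(x^*,y^*,\lambda^*)$ formed by the unique minimizer of (4) and a Lagrange multiplier.*

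*Proof.* Let $h_\Omega$ equal $h$ on $\Omega$ and $+\infty$ elsewhere. For distinct $y,y'\in\Omega$, the mean value theorem (Clarke, 1990, Theorem 2.3.7) gives $h(y')-h(y)=\langle\xi,y'-y\rangle$, where $\xi$ is a Clarke gradient at an intermediate point. By Assumption 3, this is at least $\langle\eta,y'-y\rangle$ for every $\eta\in\partial h(y)$. So $h_\Omega$ is convex and $\partial h+\mathcal N_\Omega\subset\partial h_\Omega$ on $\Omega$. Equality holds, because a minimizer $y$ of $h-\langle\zeta,\cdot\rangle$ over $\Omega$ satisfies $\zeta\in\partial h(y)+\mathcal N_\Omega(y)$ (Clarke, 1990, corollary to Proposition 2.4.3).

For 1), let $x_i=x(\lambda_i)$ for $i=1,2$. Adding the two instances of (1) gives
$$\alpha\|x_1-x_2\|^2\le-\langle\lambda_1-\lambda_2,\,A(x_1-x_2)\rangle. \tag{6}$$
Hence $\lambda\mapsto-Ax(\lambda)$ is monotone and Lipschitz, and Lemma 1 applies to
$$\mathcal M(y,\lambda)=\big(\partial h_\Omega(y)+B^{\mathrm T}\lambda,\ C-Ax(\lambda)-By\big).$$
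Along the resulting curve, $\dot y=w-\nu$ with $w\in-\partial h(y)-B^{\mathrm T}\lambda$ and $\nu\in\mathcal N_\Omega(y)$. Minimality of the norm forces $\nu=P_{\mathcal N_\Omega(y)}(w)$. Moreau's decomposition $w=P_{\mathcal T_\Omega(y)}(w)+P_{\mathcal N_\Omega(y)}(w)$ now gives (5b).

For 2), note that $P_{\mathcal T_\Omega(y)}(w)=0$ exactly when $w\in\mathcal N_\Omega(y)$. Thus $(x^*,y^*,\lambda^*)$ is an equilibrium exactly when $(x^*,y^*)$ is feasible and minimizes $f(x)+h(y)+\langle\lambda^*,Ax+By-C\rangle$ over $X\times\Omega$. Strong convexity gives (4) a unique minimizer. Under Slater's condition such a multiplier $\lambda^*$ exists (Rockafellar, 1970, Theorem 28.2). ∎

### 4.2. Exponential convergence

**Theorem 3.** *Suppose Assumptions 1–5 hold, and let $(x^*,y^*,\lambda^*)$ be an equilibrium. Put*
$$c=\min\Big\{\beta,\frac{\kappa_1}{\alpha_m}\Big\},\qquad R=\frac{\alpha_m r}{2\|A\|}.$$
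*Along every solution of (5), the distance $\rho=\|(y-y^*,\lambda-\lambda^*)\|$ satisfies, for all $t\ge0$,*
$$\rho(t)\le K\rho(0)e^{-ct},\qquad \|x(t)-x^*\|\le\frac{\|A\|}{\alpha}\rho(t), \tag{7}$$
*where $K=\exp\max\{0,\rho(0)/R-1\}$. In particular, $K=1$ if $X=\mathbb R^n$ or $\rho(0)\le R$.*

*Proof.* Write $\tilde x=x-x^*$, $\tilde y=y-y^*$, $\tilde\lambda=\lambda-\lambda^*$ and $u=A^{\mathrm T}\tilde\lambda$. Let $\eta^*\in\partial h(y^*)$ be the subgradient in (5b) at the equilibrium. Applying (2) at $y$ and at $y^*$ gives
$$\langle\tilde y,\dot y\rangle\le-\langle\tilde y,\eta+B^{\mathrm T}\lambda\rangle,\qquad 0\le\langle\tilde y,\eta^*+B^{\mathrm T}\lambda^*\rangle.$$
Add these to $\langle\tilde\lambda,\dot\lambda\rangle=\langle\tilde\lambda,A\tilde x+B\tilde y\rangle$. The terms containing $B$ cancel, so almost everywhere
$$\rho\dot\rho\le-\beta\|\tilde y\|^2+\langle u,\tilde x\rangle. \tag{8}$$

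Since $x^*$ is interior, $\nabla f(x^*)+A^{\mathrm T}\lambda^*=0$. By (3),
$$\nabla f(x)+A^{\mathrm T}\lambda=H\tilde x+u. \tag{9}$$
Whenever $\|2v\|\le r$, the point $x'=x^*-2v$ lies in $X$, and (1) applied to (5a) reads
$$\langle H\tilde x+u,\ \tilde x+2v\rangle\le0. \tag{10}$$
Take $v=\theta u/\alpha_m$ with $\theta=\min\{1,R/\rho\}$, and $\theta=1$ if $\rho=0$. This is allowed because $\|u\|\le\|A\|\rho$. Completing the square,
$$\langle H\tilde x,\tilde x+2v\rangle=\langle H(\tilde x+v),\tilde x+v\rangle-\langle Hv,v\rangle\ge-\alpha_m\|v\|^2. \tag{11}$$
Hence (10) gives
$$\langle u,\tilde x\rangle\le\alpha_m\|v\|^2-2\langle u,v\rangle=-\frac{\theta(2-\theta)}{\alpha_m}\|u\|^2\le-\theta\frac{\kappa_1}{\alpha_m}\|\tilde\lambda\|^2. \tag{12}$$

By (8) and (12), $\rho\dot\rho\le-c\theta\rho^2$. The function $\rho$ is locally absolutely continuous, and $\dot\rho=0$ at almost every zero of $\rho$. Therefore
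$$\dot\rho\le-c\min\{\rho,R\}\quad\text{almost everywhere.} \tag{13}$$
So $\rho$ never increases, and it is at most $R$ from time $T=c^{-1}\max\{0,\rho(0)/R-1\}$ onward. After that time $\dot\rho\le-c\rho$. Thus $\rho(t)\le\rho(0)e^{-c(t-T)}$ for all $t\ge0$, which is the first bound in (7).

Taking $v=0$ in (10) gives $\alpha\|\tilde x\|^2\le\|u\|\|\tilde x\|$, which implies the second. ∎

**Remark 2** (Decay rate). The rate $c$ equals the rate $\gamma/2$ of Wang et al., and the first bound in (7) with $K=1$ is exactly their estimate. Their formula for $\nabla^2\varphi$ presupposes that the constraint $x\in X$ is inactive. If it is inactive along a trajectory, then (9) vanishes and (10) holds for every $v$. We may then take $\theta=1$, and again obtain $K=1$. A stepsize $\tau>0$ in (5b) and (5c) rescales time and changes the rate to $\tau c$.

**Remark 3** (Boundary minimizers). Assumptions 4 and 5 can be weakened jointly. Let $S$ be a subspace with orthogonal projector $\Pi$. Suppose that $A\Pi A^{\mathrm T}\succeq\kappa_1I$, and that for some $r>0$ we have $x^*+s\in X$ for all $s\in S$ with $\|s\|\le r$.

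By (1), the vector $g=\nabla f(x^*)+A^{\mathrm T}\lambda^*$ is orthogonal to $S$ and satisfies $\langle g,\tilde x\rangle\ge0$. So (10) still holds for $v\in S$ with $\|2v\|\le r$, and the choice $v=\theta\Pi u/\alpha_m$ gives (7). For a box $X$, it suffices that the columns of $A$ belonging to the unsaturated coordinates of $x^*$ span $\mathbb R^p$.

**Remark 4** (Unbounded Hessian). The bound $\alpha_m$ is needed only for the explicit rate. Put $F(x)=f(x)+\langle\lambda^*,Ax\rangle$. Twice differentiability at the interior point $x^*$ gives $\ell>0$ such that $F(x^*-2v)-F(x^*)\le\ell\|v\|^2$ for $\|2v\|\le r$, after decreasing $r$ if necessary.

Since $x$ minimizes $F+\langle u,\cdot\rangle$ over $X$ and $F(x)\ge F(x^*)$, we get $\langle u,\tilde x\rangle\le\ell\|v\|^2-2\langle u,v\rangle$. This is the first inequality of (12) with $\ell$ in place of $\alpha_m$. The bound on $\rho$ follows as before, and the bound on $\tilde x$ follows from (6).

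## 5. Illustrative Examples

Theorem 3 departs from the printed result through Assumption 5 and the factor $K$. Neither can be removed.

**Example 1** (Failure of exponential convergence). Let $n=m=p=1$, $X=[0,1]$, $\Omega=[-1,1]$, $A=B=1$, $C=0$, and
$$f(x)=\tfrac12x^2,\qquad h(y)=\tfrac23|y|^{3/2}+\tfrac45|y|^{5/2}.$$
The function $h$ is continuously differentiable, hence Lipschitz on $\Omega$. For $y\ne0$,
$$h'(y)=\operatorname{sign}(y)\big(|y|^{1/2}+2|y|^{3/2}\big),\qquad h''(y)=\tfrac12|y|^{-1/2}+3|y|^{1/2}\ge\sqrt6.$$
The point $(\frac12,-\frac12)$ satisfies Slater's condition. So every hypothesis of Wang et al. holds, including compactness.

The minimizer is $(0,0)$, and $h'(0)+\lambda^*=0$ shows that the only equilibrium is the origin. With $s=1/(t+2)$, set
$$x(t)=0,\qquad y(t)=-s^2,\qquad\lambda(t)=s.$$
Equation (5a) holds because $\lambda>0$. Since $y$ is interior to $\Omega$, equations (5b) and (5c) reduce to the identities
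$$\dot y=2s^3=-h'(y)-\lambda,\qquad\dot\lambda=-s^2=x+y.$$
This solution converges like $1/t$, so Theorem 5 of Wang et al. is false as printed.

The same failure occurs at any non-interior point $\bar x$ of any closed convex set $X\subset\mathbb R^n$. Choose a unit vector $\nu\in\mathcal N_X(\bar x)$. Take $f(x)=\frac12\|x-\bar x\|^2$, $A=-\nu^{\mathrm T}$ and $C=A\bar x$, and keep $h$, $\Omega$ and $B$. A relative interior point $x$ near $\bar x$, with $y=\nu^{\mathrm T}(x-\bar x)$, satisfies Slater's condition. The only equilibrium is $(\bar x,0,0)$.

For $\lambda\ge0$ we have $x(\lambda)=P_X(\bar x+\lambda\nu)=\bar x$, so the same curve $(y(t),\lambda(t))$ is a solution. Hence Assumption 5 is the weakest condition on the pair $(X,x^*)$ that guarantees exponential convergence.

Assumption 4, which Wang et al. use but do not list in their theorem, is also needed. The same curve solves the scalar example with $X=[-1,1]$ and $A=0$.

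**Example 2** (Growth of the prefactor). Take any instance with $X$ and $\Omega$ compact. Then $\|\dot\lambda\|\le D$ for a constant $D>0$ independent of the initial point. Starting from $y(0)=y^*$, we get $\rho(t)\ge\rho(0)-Dt$. Evaluating at $t=\rho(0)/(2D)$ shows that any bound $\rho(t)\le K\rho(0)e^{-ct}$ requires
$$K\ge\tfrac12\exp\big(c\rho(0)/(2D)\big).$$
Thus $K$ must grow exponentially with $\rho(0)$, as it does in Theorem 3. Tang et al. (2019) exhibit a related failure of global exponential stability for augmented dynamics.

## 6. Conclusion

Exponential convergence of P-PDGD at the rate $\min\{\beta,\kappa_1/\alpha_m\}$ follows from the usual distance estimate and one substitution in the optimality inequality for $x$. The argument recovers the estimate of Wang et al. when the constraint on $x$ is absent or inactive. It keeps their rate when that constraint is active during the transient and $x^*$ is interior. For boundary minimizers exponential convergence can fail, and the rank condition of Remark 3 restores it.
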